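# The Exact Width Threshold for Learning Linear Beam Search Rankings, and Convergence Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Fern and Yoon (2009) proved that a perceptron learns a linear ranking function for beam search whenever the training data have beam margin $(b',\delta_1,\delta_2)$ and the beam width $b$ exceeds $b^*=(1+\delta_2/\delta_1)b'$. Here we treat all widths $b>b'$. We first show that a consistent linear ranking function can be found in polynomial time for $b\ge b^*$, however small the margins, and that finding one is NP-hard for every fixed choice of parameters with $b<b^*$. Next, we show that their mistake bound is optimal for deterministic online linear learners. Finally, we go below the threshold with a pruning rule that scores candidates relative to one another. Under the same margin assumption, it converges at every width $b>b'$. Its mistake bound and running time are polynomial whenever $b-b'$ is at least a fixed fraction of $b^*$.

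**Keywords:** beam search, beam margin, mistake bounds, promise problems

## 1. Introduction

Beam search explores a large space by keeping only $b$ nodes at each depth. Its cost grows with $b$, so a method that learns which nodes to keep should work with as narrow a beam as possible. The obstacle is ambiguity: a training set usually marks only some of the good paths, and even an ideal ranking may prefer a few unmarked nodes to the marked ones.

The goal of this paper is to determine how much width this ambiguity costs. Building on the LaSO framework of Daumé III and Marcu (2005), Xu et al. (2009) measured ambiguity by the *beam margin*. This requires a linear function under which, at each depth, the targets lead all but $b'$ of the other nodes by $\delta_1$, and trail none by more than $\delta_2$. That function succeeds at width $b'+1$. Their learning guarantee, however, needs
$$b>b^*=(1+\delta_2/\delta_1)\,b',$$
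and their mistake bound $(R/\delta_1)^2(1-b^*/b)^{-2}$, for features of diameter $R$, diverges as $b$ approaches $b^*$.

Later work gave convergence under other separability conditions (Huang et al., 2012) and no-regret guarantees for beam search (Negrinho et al., 2018). The list perceptron of Moran et al. (2023) assumes that some linear function ranks the correct label first. Agnostic learners for halfspaces with a margin trade time against accuracy (Birnbaum and Shalev-Shwartz, 2012; Diakonikolas et al., 2019), but they control an overall error rate, whereas beam search must succeed at every depth of every instance. To our knowledge, the threshold $b^*$ has been neither lowered nor shown to be necessary.

Our complexity analysis shows that, among widths $b>b'$, the exact condition for efficiently learning a linear ranking is $b\ge b^*$, unless P = NP. The closest results are the dichotomies for promise satisfiability of Austrin et al. (2017) and Brandts et al. (2021). Their thresholds have the same form and are also tractable at equality. For integer $\delta_2/\delta_1$, our hardness result can alternatively be deduced from theirs; our direct proof covers every rational ratio. Their algorithms concern explicit formulas over finite domains, while ours handles real weights and exponentially large search spaces.

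Our convergence analysis first proves a lower bound matching the mistake bound above. It then gives our main positive result: for every odd $q$, a perceptron for a degree-$q$ pruning rule converges at all widths above an explicit threshold $b_q$. Here $b_1=b^*$, and $b_q$ tends to $b'$ exponentially fast in $q$. Polynomial kernel perceptrons have been used for related margin problems (Klivans and Servedio, 2008; Beygelzimer et al., 2019), and scores that depend on the other candidates appear in learning to rank (Ai et al., 2019). The new step is an inequality that turns a beam margin into an ordinary margin for such scores.

Section 2 gives the definitions. Section 3 treats computational complexity, Section 4 treats online convergence, and Section 5 concludes.

## 2. Problem Setup

We use the breadth-first setting of Xu et al. (2009).

### 2.1 Beam Search

A search space consists of an initial node $I$, a successor function, a feature map $f$ into $\mathbb R^m$, and a total order on nodes for breaking ties. The initial beam is $\{I\}$. At each depth, the *candidates* are the children of the current beam, and a pruning rule keeps $b$ of them, or all of them if there are fewer. The *linear* rule with weight vector $w$ keeps those with the largest values of $w\cdot f(v)$.

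### 2.2 Learning Problems

A training set is a finite list of pairs $\langle S_i,P_i\rangle$. Here $S_i$ is a search space, and $P_i=(P_{i,0},\dots,P_{i,d})$ lists its *target* nodes at each depth, with $P_{i,0}=\{I_i\}$. All training sets are assumed *dead-end free*: for $j<d$, each node of $P_{i,j}$ has a child in $P_{i,j+1}$.

A *search error* occurs when a beam contains no target. A rule is *consistent* if it makes no search error on the training set. We write $D_{ij}$ for the non-target nodes reachable at depth $j$ of $S_i$, and $R$ for an upper bound on $\|f(v)-f(v')\|$ within each space.

**Definition 1 (Beam Margin)** *Let $b'\ge0$ be an integer, $\delta_1>0$ and $\delta_2\ge0$. A training set has beam margin $(b',\delta_1,\delta_2)$ if there are a unit vector $u$ and sets $D'_{ij}\subseteq D_{ij}$ of size at most $b'$ such that, for all $i,j$ and $v^*\in P_{i,j}$,*
$$u\cdot(f(v^*)-f(v))\ge\begin{cases}\delta_1,&v\in D_{ij}\setminus D'_{ij},\\-\delta_2,&v\in D'_{ij}.\end{cases}$$

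The original definition also asks that the difference be below $\delta_1$ on $D'_{ij}$. Our upper bounds do not need this. Our lower bounds have one target per depth, in which case the two definitions agree.

Throughout, we write
$$\Delta=\delta_1+\delta_2,\qquad \theta=\delta_1/\Delta,\qquad p=b'/b,\qquad b^*=b'/\theta .$$
Thus $b\ge b^*$ exactly when $p\le\theta$. We always assume $b>b'$. Nothing can be guaranteed otherwise, since $b'$ non-targets may share the target's features and win the ties.

## 3. Computational Complexity

In this section we study the problem of finding a consistent weight vector. Features are rational, with numerators and denominators of absolute value at most a known bound $2^\ell$. Search spaces may be exponentially large. We assume that $b$, $\ell$ and the number of children of a node are polynomial in the encoding size, and that successors and features are computable in polynomial time.

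### 3.1 Hardness Upper Bounds

We use the ellipsoid method in the following standard form (Grötschel et al., 1988, Chapter 6). The method queries points of $\mathbb Q^r$. If each query is answered by a violated linear inequality of encoding length at most $\varphi$, then after time $\mathrm{poly}(r,\varphi)$ it stops, and the inequalities received have no common solution.

At $b=b^*$, the perceptron update may be orthogonal to $u$, or even zero. We handle this with two familiar devices from linear programming: lexicographic perturbation and the detection of implicit equalities.

**Theorem 2** *If a training set has beam margin $(b',\delta_1,\delta_2)$, then for every $b>b'$ with $b\ge b^*$ a consistent weight vector can be found in deterministic polynomial time. The algorithm tries $\mathrm{poly}(m,\ell,b)$ weight vectors and need not know $b'$, $\delta_1$ or $\delta_2$.*

**Proof** We maintain a list $Z$ of integer vectors orthogonal to $u$, initially empty. A phase begins by computing an integer $m\times r$ matrix $A$ whose columns form a basis of $Z^\perp$.

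By clearing denominators, we can compute an integer $H\ge2$ of polynomial length with the following property. For every difference $x$ of two feature vectors, $A^Tx$ is a positive multiple of an integer vector of $\ell_1$-norm less than $H$.

Run the ellipsoid method in $\mathbb R^r$. Given a query, scale it by a positive integer to an integer vector $y$, and set
$$w=A\big(H^ry+(H^{r-1},\dots,H,1)\big).$$
If $a\neq0$ is an integer vector with $\|a\|_1<H$, then $0<|\sum_k a_kH^{r-k}|<H^r$. Hence every feature difference $x$ satisfies
$$A^Tx\ne0\ \Rightarrow\ w\cdot x\ne0,\qquad\qquad w\cdot x\le0\ \Rightarrow\ y\cdot A^Tx\le0. \tag{1}$$

Run beam search with $w$ on every instance, and return $w$ if it is consistent. Otherwise, take the first beam $B$ without a target in some instance. By dead-end freeness, its candidate set contains a target $v^*$. So $|B|=b$, and the vectors $x_v=f(v^*)-f(v)$ satisfy $w\cdot x_v\le0$ for all $v\in B$. Their sum $z$ satisfies
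$$u\cdot z\ge(b-b')\delta_1-b'\delta_2=\delta_1(b-b^*)\ge0. \tag{2}$$

Since $b>b'$, some $x_v$ has $u\cdot x_v>0$. As $u\in Z^\perp$, this vector has $A^Tx_v\ne0$, so $w\cdot x_v<0$ by (1). Therefore $w\cdot z<0$, and in particular $A^Tz\ne0$. By (1) we also have $y\cdot A^Tz\le0$. Scale $z$ by a positive integer to make it integral, and answer the query with the violated inequality $(A^Tz)\cdot y'\ge1$ in the unknown $y'$.

Suppose the phase ends without a consistent vector, and let $z_1,z_2,\dots$ be the vectors it produced. Their inequalities are infeasible. By Farkas' lemma, linear programming finds multipliers $\alpha_k\ge0$, not all zero, with $\sum_k\alpha_kA^Tz_k=0$. Since $u$ lies in the column space of $A$, we get $\sum_k\alpha_k\,u\cdot z_k=0$. By (2), $u\cdot z_k=0$ whenever $\alpha_k>0$. Add one such $z_k$ to $Z$ and begin a new phase.

Because $A^Tz_k\ne0$, the dimension of $Z^\perp$ falls by one. This space always contains $u\ne0$, so one of the first $m$ phases returns a consistent vector. Each member of $Z$ is obtained directly from $b$ feature differences. Encoding lengths therefore remain $\mathrm{poly}(m,\ell,b)$ in every phase. ■

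### 3.2 Hardness Lower Bounds

Our lower bounds for linear rules use instances of depth one. The *star* $[x_1,\dots,x_b]$ has a root and one target child, both with feature vector $0$, and $b$ non-target children with feature vectors $-x_1,\dots,-x_b$. Ties go against the target. Thus $w$ errs on the star exactly when $w\cdot x_j\le0$ for all $j$. We write $[x]$ when every $x_j$ equals $x$.

The following lemma will let us defeat any weight vector that spreads its weight over many alternatives. Write $[L]=\{1,\dots,L\}$ for a positive integer $L$.

**Lemma 3** *Let $\lambda_1,\dots,\lambda_L$ be real numbers with sum $1$ and maximum $\mu$. There are cyclic intervals $A_1,\dots,A_b$ of $[L]$, possibly empty, such that each index lies in at most $b'$ of them and $\sum_{i\in A_j}\lambda_i\ge p-\mu$ for every $j$.*

**Proof** Extend the sequence periodically, and let $F(k)$ be the sum of its first $k$ terms. For $0\le j\le b$, let $k_j$ be the least $k\ge0$ with $F(k)\ge jp$. The $k_j$ are nondecreasing, and $jp\le F(k_j)\le jp+\mu$. Since $F(k+L)=F(k)+1$ and $p<1$, we have $k_j-k_{j-1}\le L$.

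Let $A_j$ consist of the residues of $k_{j-1}+1,\dots,k_j$. Its weight is $F(k_j)-F(k_{j-1})\ge p-\mu$. Finally, $F(b'L)=bp$ gives $k_b\le b'L$, so each residue is used at most $b'$ times. ■

**Theorem 4** *Fix integers $b>b'\ge1$ and a rational $\rho$ with $b<(1+\rho)b'$. Given a training set of stars, it is NP-hard to distinguish between these cases:*

- *it has beam margin $(b',\delta_1,\rho\delta_1)$ for some $\delta_1$ with $R/\delta_1=O(\sqrt m)$;*
- *no weight vector is consistent at width $b$.*

**Proof** We reduce from Label Cover. An instance is a bipartite graph with a map $\pi:[L]\to[L]$ on each edge $(a,a')$. A labeling satisfies the edge if $\pi$ sends the label of the left vertex $a$ to the label of $a'$. For every $\kappa>0$ there is a constant $L$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a fraction $\kappa$ of the edges (Arora et al., 1998; Raz, 1998).

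Here $\theta=1/(1+\rho)<p$. Put $\sigma=(p-\theta)/3$ and $\kappa=\sigma/2$. Use a basis vector $e_0$, and a basis vector $e_{a,i}$ for each vertex $a$ and label $i$. Write $e_{a,A}=\sum_{i\in A}e_{a,i}$. The training set contains two kinds of stars.

1. It contains $[\theta(e_0+g/\sigma)]$ for each $g$ of the form
$$0,\qquad e_{a,[L]}-e_0,\qquad e_0-e_{a,A},\qquad e_{a',\pi(i)}-e_{a,i}.$$
The second and third forms range over all vertices $a$ and sets $A\subseteq[L]$. The fourth ranges over all edges $(a,a')$ and labels $i$.
2. It contains $[\theta e_0-e_{a,A_1},\dots,\theta e_0-e_{a,A_b}]$ for each vertex $a$ and each family $A_1,\dots,A_b\subseteq[L]$ that covers no label more than $b'$ times.

The construction has polynomial size, and $R$ is bounded by a constant.

First suppose that a labeling $a\mapsto i_a$ satisfies every edge, and let $u'=e_0+\sum_a e_{a,i_a}$. Every listed $g$ has $u'\cdot g\ge0$, so $u'\cdot x\ge\theta$ in stars of the first kind. In a star of the second kind, $u'\cdot x_j=\theta$ except for at most $b'$ indices, where it equals $\theta-1=-\rho\theta$. Normalizing $u'$ gives the required beam margin, with $\delta_1\ge\theta/\sqrt m$.

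Conversely, suppose that $w$ is consistent. The star with $g=0$ forces $w\cdot e_0>0$, so we may scale to $w\cdot e_0=1$. Every listed $g$ then has $w\cdot g>-\sigma$.

Write $w_{a,i}=w\cdot e_{a,i}$. For a left vertex $a$, let $\Lambda=\sum_iw_{a,i}>1-\sigma$, and let $i_a$ maximize $w_{a,i}$. Lemma 3, applied to the numbers $w_{a,i}/\Lambda$, gives a star of the second kind with $w\cdot e_{a,A_j}\ge p\Lambda-w_{a,i_a}$ for all $j$. Consistency requires one of these values to be below $\theta$. Hence
$$w_{a,i_a}>p\Lambda-\theta>p-\sigma-\theta=2\sigma .$$

For a right vertex $a'$, let $T_{a'}=\{i:w_{a',i}>\sigma\}$. The fourth form of $g$ shows that $\pi(i_a)\in T_{a'}$ on every edge $(a,a')$. The third form gives $\sigma|T_{a'}|<1+\sigma<2$. Label each left vertex $a$ by $i_a$, and each non-isolated right vertex $a'$ by a uniform element of $T_{a'}$. Each edge is satisfied with probability at least $\kappa$, so some labeling satisfies at least a fraction $\kappa$ of the edges. ■

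## 4. Convergence of Online Updates

We now turn to mistake bounds that do not depend on the dimension or on the size of the training set. We first determine the limits of linear rules, and then introduce a rule that goes past them.

### 4.1 Previous Result and a Matching Lower Bound

After a search error, the LaSO-BR algorithm moves $w$ in the direction of the mean target candidate minus the mean beam node. Its guarantee is the following.

**Theorem 5 (Xu et al., 2009, Theorem 16)** *With beam margin $(b',\delta_1,\delta_2)$ and $b>b^*$, LaSO-BR reaches a consistent weight vector within $(R/\delta_1)^2(1-b^*/b)^{-2}$ updates.*

A *deterministic online linear learner* chooses a weight vector before each instance, as an arbitrary function of the parameters and the earlier instances. Its running time is unrestricted.

**Theorem 6** *Let $R\ge18\Delta$, $h=\lfloor R/(18\Delta)\rfloor$ and $\varepsilon=1-b^*/b$. Put*
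$$T=\begin{cases}2^h-1,& b'<b\le b^*,\\[2pt] \min\big\{2^h-1,\ \lfloor (R/(36\,\delta_1\varepsilon))^2\rfloor\big\},& b>b^*.\end{cases}$$
*For every deterministic online linear learner there is a sequence of $T$ stars, with beam margin $(b',\delta_1,\delta_2)$ and diameter at most $R$, on each of which it errs.*

**Proof** Let $L=2^h$. Use one coordinate for each dyadic interval of $[L]$, together with further basis vectors $e_1,\dots,e_T$.

We use the standard dyadic encoding of prefixes. Let $a_i$ indicate the $h+1$ dyadic intervals containing $i$. Let $g_j$ indicate the at most $h$ dyadic intervals that partition $\{1,\dots,j\}$ according to the binary expansion of $j$, with $g_0=0$. Then
$$a_i\cdot g_j=\mathbf 1[i\le j],\qquad \|g_L\|=1,\qquad \|g_j-g_{j'}\|\le\sqrt{2h}.$$
For $A\subseteq[L]$, put $c_A=\sum_{j\in A}(g_j-g_{j-1})$, so that $a_i\cdot c_A=\mathbf 1[i\in A]$. If $A$ is a cyclic interval, then $c_A$ has the form $g_j-g_{j'}$ or $g_L+g_j-g_{j'}$.

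Let $\tau=\min\{p,\theta\}$ and $\eta=\theta-\tau=\theta\max\{\varepsilon,0\}$. Since $h\ge R/(36\Delta)$, we have $T\eta^2\le h^2$. Hence
$$N:=h+1+T\eta^2/h\le3h .$$
Every star below is presented with its features multiplied by the fixed number $\Delta\sqrt N$. This scaling does not affect whether a weight vector errs on it.

In round $k$, let $w$ be the learner's vector. Choose $\xi_k\in\{\pm1\}$ with $\xi_k\,w\cdot e_k\le0$, and put $y=\tau g_L+\sqrt h\,\xi_ke_k$. If $w\cdot g_L\le0$, present $[y]$, on which $w$ errs.

Otherwise, scale $w$ so that $w\cdot g_L=1$. Apply Lemma 3 to $\lambda_i=w\cdot c_{\{i\}}$, and let $i_k$ attain the maximum $\mu$. Present the star with
$$x_j=y-c_{A_j}-c_{\{i_k\}},\qquad j=1,\dots,b.$$
Then $w\cdot x_j\le\tau-(p-\mu)-\mu\le0$ for all $j$, so $w$ errs in this case too.

Since $T<L$, some index $i$ is never chosen as $i_k$. Set
$$u'=a_i+\frac{\eta}{\sqrt h}\sum_{k=1}^T\xi_ke_k,\qquad\text{so that }\|u'\|^2=N.$$
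In every round $u'\cdot y=\theta$. In rounds of the second type, $u'\cdot x_j=\theta-\mathbf 1[i\in A_j]$, and $i$ lies in at most $b'$ of the sets $A_j$. After the scaling, the unit vector $u'/\sqrt N$ therefore gives beam margin $(b',\delta_1,\delta_2)$.

Finally, every unscaled feature vector has norm at most $1+\sqrt h+2\sqrt{2h}\le5\sqrt h$. The scaled diameter is at most $10\sqrt h\cdot\Delta\sqrt{3h}\le18h\Delta\le R$. ■

Thus, once $R$ is large enough, Theorem 5 is optimal for these learners up to an absolute constant. At widths $b\le b^*$ they need exponentially many errors. This does not conflict with Theorem 2, because the dimension of the construction is exponential in $h$.

### 4.2 Online Perceptron Updates for Comparative Pruning

By Theorems 4 and 6, going below $b^*$ requires a different pruning rule. Fix an odd integer $q\ge1$, and define
$$\phi(x)=\bigoplus_{j=1}^q\binom qj^{1/2}(x/R)^{\otimes j},\qquad\text{so that}\quad \phi(x)\cdot\phi(x')=\Big(1+\frac{x\cdot x'}{R^2}\Big)^q-1 .$$
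For a node $v$ in a set $C$ of candidates, let
$$\Phi(v,C)=-\frac1{|C|}\sum_{r\in C}\phi\big(f(r)-f(v)\big).$$

*Comparative pruning* with weights $W$ removes the node with the least score $W\cdot\Phi(v,C)$, recomputes the scores on the remaining set, and repeats until at most $b$ nodes remain. It uses only the candidates' features and expands no additional nodes. For $q=1$ it is the linear rule.

Figure 1 gives the learning algorithm. When the last target $v^*$ in $C$ is about to be removed, the algorithm adds to $W$ the vector
$$\Psi(v^*,C)=\Phi(v^*,C)-\frac1{|C|-1}\sum_{v\in C\setminus\{v^*\}}\Phi(v,C).$$

```
LaSO-CMP({<S_i, P_i>}, b, q)
W ← 0
repeat until a whole pass makes no update
    for each instance i
        B ← {I_i}
        for j = 1, ..., d
            C ← children of the nodes in B
            while |C| > b
                v ← lowest-ranked node of C under the score W·Φ(·, C)
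                if v is the only node of P_{i,j} in C
                    W ← W + Ψ(v, C);  C ← {v}
                else
                    C ← C − {v}
            B ← C
return W
```

*Figure 1: The online algorithm for comparative pruning.*

The tensors need never be formed. Each update adds at most $|C|^2$ multiples of vectors $\phi(x)$ to $W$, and scores are computed from the kernel formula. The number of arithmetic operations is therefore polynomial in the problem size, $q$, and the number of updates.

### 4.3 Convergence for Ambiguous Training Data

Define
$$\theta_q=\frac{2^q-(2-\theta)^q}{2^q-1},\qquad b_q=\frac{b'}{\theta_q}.$$
By the binomial theorem,
$$1-\theta_q=\frac{\sum_{j=1}^q\binom qj(1-\theta)^j}{\sum_{j=1}^q\binom qj}. \tag{3}$$
Hence $\theta_q\ge\theta_1=\theta$. Directly from the definition, we also have $\theta_q\ge1-(1-\theta/2)^q\ge1-e^{-q\theta/2}$.

We compare $W$ with the vector
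$$U=\bigoplus_{j=1}^q\binom qj^{1/2}(Ru/\Delta)^{\otimes j},\qquad\text{for which}\quad U\cdot\phi(x)=\Big(1+\frac{u\cdot x}{\Delta}\Big)^q-1.$$
The difficulty is that the beam margin allows nodes to lie far below the target, where this polynomial is very large. The next proof shows that, because we average over all pairs of candidates, such nodes can only help.

**Lemma 7** *Suppose that $u$ gives beam margin $(b',\delta_1,\delta_2)$ and that $b>b_q$. Let $C$ be a set of more than $b$ candidates at one depth, containing exactly one target $v^*$. Then $U\cdot\Psi(v^*,C)\ge\theta_q-p$.*

**Proof** Put $N=|C|$, $G(s)=(1+s)^q$ and $x_v=u\cdot(f(v^*)-f(v))/\Delta$. Then $x_{v^*}=0$, every $x_v$ is at least $\theta-1$, and all but at most $b'$ non-targets have $x_v\ge\theta$. From the definitions,
$$U\cdot\Psi=\frac1N\sum_{r\in C}\Big[\frac1{N-1}\sum_{v\ne v^*}G(x_v-x_r)-G(-x_r)\Big]. \tag{4}$$
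Adding and subtracting the term $v=v^*$ rewrites the right side as
$$\frac1{N-1}\Big[\frac1N\sum_{r,v\in C}G(x_v-x_r)-\sum_{r\in C}G(-x_r)\Big]. \tag{5}$$

Replace each $x_v$ by $\min\{x_v,\theta\}$. This leaves $x_{v^*}=0$ and increases no distance $|x_v-x_r|$. The polynomial $G(s)+G(-s)$ is even with nonnegative coefficients, so the double sum in (5) does not increase. Since $q$ is odd, $G$ is increasing, so the subtracted sum does not decrease. It thus suffices to bound the right side of (4) after the replacement.

Now every $x_v$ lies in $[\theta-1,\theta]$. Since $N-1\ge b$, at least a fraction $1-p$ of the non-targets have $x_v=\theta$. Fix $r$, and put $a=\theta-x_r\in[0,1]$. The bracket in (4) is at least
$$(1-p)(a+1)^q+p\,a^q-(a+1-\theta)^q=\sum_{j=1}^q\binom qj a^{q-j}\big[1-p-(1-\theta)^j\big],$$
with the convention $0^0=1$.

Both $a^{q-j}$ and $1-p-(1-\theta)^j$ are nondecreasing in $j$. By Chebyshev's sum inequality with weights $\binom qj$, together with (3), the last sum is at least
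$$(\theta_q-p)\sum_{j=1}^q\binom qj a^{q-j}\ \ge\ \theta_q-p.$$
The final step uses $\theta_q>p$ and the term $j=q$. Averaging over $r$ proves the lemma. ■

**Theorem 8** *Suppose that a training set has beam margin $(b',\delta_1,\delta_2)$. For every odd $q$ and every $b>b_q$, LaSO-CMP reaches a consistent rule after at most*
$$8q\,\Big(2+\frac{2R^2}{\Delta^2}\Big)^{q-1}\Big(\frac R{\delta_1}\Big)^2\Big(1-\frac{b_q}b\Big)^{-2}$$
*updates.*

**Proof** The algorithm always retains a target, so by dead-end freeness every candidate set contains one. We apply the perceptron argument of Novikoff (1962).

At an update, $v^*$ has the least score in $C$, so $W\cdot\Psi\le0$. Each $\Phi(v,C)$ is an average of vectors of squared norm at most $2^q-1$, so $\|\Psi\|^2\le2^{q+2}$. After $k$ updates we therefore have $\|W\|^2\le2^{q+2}k$. On the other hand, Lemma 7 gives
$$U\cdot W\ge k(\theta_q-p)=k\,\theta_q(1-b_q/b)\ge k\,\theta(1-b_q/b).$$
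Also,
$$\|U\|^2=(1+R^2/\Delta^2)^q-1\le q\,(R/\Delta)^2(1+R^2/\Delta^2)^{q-1}.$$
The Cauchy–Schwarz inequality and $\theta\Delta=\delta_1$ now give the stated bound on $k$. Some pass must then make no update, and the rule used in that pass is consistent. ■

For $q=1$ this is the guarantee of Theorem 5, up to the factor $8$. Larger degrees lower the threshold. For example, when $\delta_1=\delta_2$, the degrees $1,3,5,7$ give thresholds of $2b'$ and about $1.51b'$, $1.27b'$ and $1.15b'$. Choosing the degree to suit the width gives the following.

**Corollary 9** *For any $b>b'$, let*
$$E=\Big(1+\frac{\delta_2}{\delta_1}\Big)\ln\frac b{b-b'}\ \le\ \frac{b^*}{b-b'},$$
*and let $q$ be the least positive odd integer with $q\ge4E$. Under beam margin $(b',\delta_1,\delta_2)$, LaSO-CMP converges at width $b$ after at most $(R/\delta_1)^2(2+R/\Delta)^{O(1+E)}$ updates, with an absolute implied constant.*

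**Proof** The bound on $E$ follows from $\ln(1+x)\le x$. The case $b'=0$ is Theorem 8 with $q=1$. Otherwise,
$$\theta_q\ge1-e^{-2\theta E}=1-(1-p)^2=p(2-p),$$
so $1-b_q/b=1-p/\theta_q\ge(1-p)/2$. Hence $b>b_q$ and $(1-b_q/b)^{-2}\le4e^{2\theta E}\le4e^{2E}$. Substitute this and $q\le4E+2$ into Theorem 8. ■

In particular, for every constant $K$, any width $b>b'$ with $b-b'\ge b^*/K$ gives a mistake bound polynomial in $R/\delta_1$, uniformly in $b'$, $\delta_2$ and $m$. If $\delta_2/\delta_1$ is bounded, this covers width $(1+\eta)b'$ for every fixed $\eta>0$. If $\delta_2=R$, so that the exceptional nodes are unconstrained, the bound is $2^{O(1+K)}(R/\delta_1)^2$, which is still quadratic.

### 4.4 Necessity of a Growing Exponent

We close with conditional evidence that the exponent in Corollary 9 cannot be made an absolute constant. The *random $K$-SAT assumption* of Daniely and Shalev-Shwartz (2016) asserts that there is a function $F(K)\to\infty$ with the following property. For $K$-CNF formulas with $m$ variables and $m^{F(K)}$ clauses, no efficient algorithm accepts every satisfiable formula and rejects a $1-o(1)$ fraction of random ones. We follow their method of using a learner to refute formulas.

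**Theorem 10** *Under the random $K$-SAT assumption, for every $s\ge1$ there are constants $b',\delta_1,\delta_2$ such that no deterministic polynomial-time online learner, using any pruning rule, makes $O((R/\delta_1)^s)$ errors at width $b'+1$ on all sequences with beam margin $(b',\delta_1,\delta_2)$.*

**Proof** Choose $K$ with $F(K)\ge s$. Turn a clause on variables $i_1,\dots,i_K$ into a depth-one instance. The root has feature vector $0$. Its children are the patterns $y\in\{\pm1\}^K$, ordered lexicographically, with $f(y)=-\frac{\sqrt m}2\sum_jy_je_{i_j}$. The target is the pattern that falsifies the clause. We may take $R=\sqrt{Km}$.

Suppose that $\psi\in\{\pm1\}^m$ satisfies the formula, and let $u=\psi/\sqrt m$. Then $u\cdot f(y)+K/2$ is the Hamming distance from $y$ to the restriction of $\psi$. The target leads that restriction by at least $1$, and trails no node by more than $K-1$. The sequence thus has beam margin $(2^K-2,\,1,\,K-1)$, and the supposed learner makes $O(m^{s/2})$ errors on it.

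At width $2^K-1$, the learner must discard a child before seeing the target. In a random formula, each target is uniform given the features and all earlier instances. The learner therefore makes at least $2^{-K-1}m^{F(K)}$ errors with probability $1-o(1)$. Counting errors distinguishes the two cases, contrary to the assumption. ■

## 5. Summary and Future Work

Figure 2 collects the results. The width $b^*$ is the exact boundary of efficient learning for linear ranking functions. Comparative pruning is learnable from the same data at every width above $b'$.

| Width | Finding a consistent linear rule | Errors of the best deterministic online linear learner | Errors of LaSO-CMP |
|---|---|---|---|
| $b>b^*$ | polynomial time | $\Theta\big((R/\delta_1)^2(1-b^*/b)^{-2}\big)$ | $O\big((R/\delta_1)^2(1-b^*/b)^{-2}\big)$ |
| $b=b^*$ | polynomial time | $2^{\Omega(R/\delta_1)}$ | $\mathrm{poly}(R/\delta_1)$ |
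| $b'<b<b^*$ | NP-hard | $2^{\Omega(R/\delta_1)}$ | $\mathrm{poly}(R/\delta_1)$ |

*Figure 2: Results for fixed $b>b'\ge1$ and fixed rational $\delta_2/\delta_1$, as $R/\delta_1$ grows. The upper bound for online linear learners is due to Xu et al. (2009).*

Two questions remain open. Theorem 10 shows, conditionally, that the exponent in Corollary 9 must be unbounded for efficient learners, but it does not determine the optimal rate of growth. It would also be useful to find the corresponding threshold for best-first beam search, where a beam contains nodes from different depths.
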